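# Stability of error bounds for conic inequalities under structured perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all data of a convex conic inequality may be perturbed, its local error bound is known to be stable only when the inequality is metrically regular or has a strong error bound. We consider Lipschitz perturbations that respect a finite block pattern, such as a sparsity pattern, and characterize stability for closed multifunctions between Banach spaces. For sparse systems of locally Lipschitz conic inequalities, each convex up to a smooth term or subsmooth with a solid cone, stability is equivalent to a Dulmage–Mendelsohn splitting into a subsystem with a strong error bound and a metrically regular remainder. For smooth finite-dimensional systems over amenable cones whose nonlinear terms follow the pattern, it is equivalent to a closedness condition and a maximal rank condition on the Jacobian. These two conditions are also necessary and sufficient for all such systems with given first-order data to have an error bound, or to obey the Lagrange multiplier rule. Finally, we determine when Hoffman's global bound for linear inequalities holds uniformly under small structured Lipschitz perturbations that keep the system solvable.

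**Mathematics Subject Classification.** 49J52, 49J53, 90C31, 90C46.

**Keywords and phrases:** Conic inequality; error bound; structured perturbation; constraint qualification; augmenting path.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $C\subset Y$ be a closed convex cone, and let $\bar x$ belong to the solution set $S$ of the conic inequality

$$F(x)\le_C 0. \tag{CIE}$$

The inequality has a local error bound at $\bar x$ if, for some $\tau,\delta>0$,

$$d(x,S)\le\tau\, d(F(x),-C)\qquad\forall x\in B(\bar x,\delta). \tag{1.1}$$

The bound is called strong if, in addition, $\bar x$ is isolated in $S$. Such estimates originate with Hoffman [10]. They underlie exact penalization, multiplier rules and the convergence analysis of algorithms.

Since data are seldom exact, one wants (1.1) to survive small perturbations. This question was studied by Luo and Tseng [16] for linear systems (see also [4]), and in [12, 17] for convex inequalities. Zheng and Ng [22] treated locally Lipschitz quasi-subsmooth functions between Asplund spaces, for cones with nonempty interior. They proved that stability amounts to $0\notin\operatorname{bd}\partial_CF(\bar x)$, where $\partial_CF$ is a subdifferential built from the coderivative. Thus either the error bound is strong or a Slater-type regularity condition holds. The corresponding alternative for convex multifunctions is established in [23]. Criteria and radius estimates for nonconvex multifunctions can be found in [5, 8, 9].

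These results allow every constraint to be perturbed by a function of every variable. In most models, however, some constraints are exact and the others involve only a few variables. This changes the answer. At the origin, the system

$$\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}\preceq0,\qquad x_3\le0 \tag{1.2}$$

is not metrically regular and has no strong error bound. Adding $x_3^2$ to both diagonal entries destroys its error bound. Yet the bound is stable as long as the first constraint remains independent of $x_3$.

We therefore consider perturbations of the form

$$\sum_{i=1}^mP_i\,g_i\big(Q_i(x-\bar x)\big), \tag{1.3}$$

where the linear operators $P_i,Q_i$ are fixed and the functions $g_i$ have small Lipschitz moduli. For linear $g_i$ this is the model of Peña [20] and Lewis [13], who computed the structured distance from a surjective conic system to the nonsurjective ones. That distance is zero for systems such as (1.2), which are our main concern.

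In Section 3 we introduce augmenting paths for convex multifunctions and show that they obstruct stability. Section 4 begins with a necessary and sufficient condition for an arbitrary closed multifunction (Theorem 4.1) and its convex form (Theorem 4.4). Three explicit characterizations follow.

- Theorem 4.5 concerns smooth finite-dimensional systems over amenable cones, which include the polyhedral, second-order and semidefinite cones. It identifies the weakest constraint qualification that uses only $F(\bar x)$, $F'(\bar x)$ and the pattern of the nonlinear terms. The answer is the same whether one asks for multipliers, for an error bound, or for a stable error bound.
- Theorem 4.6 concerns sparse locally Lipschitz systems in Banach spaces, each constraint being convex up to a smooth term or subsmooth with a solid cone. Such a system is stable exactly when it splits into two parts, one for each of the alternatives of [22, 23].
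- Theorem 4.7 solves the problem of Luo and Tseng for finite linear inequality systems with arbitrary feasible right-hand sides and structured, possibly nonlinear, perturbations.

## 2. Preliminaries

Products carry the maximum norm. We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed balls, and $C^+$ for the dual cone of $C$. Cones need not be pointed or solid unless this is stated. We take $\bar x=0$ and work with a multifunction $\mathcal F:X\rightrightarrows Y$ with closed graph and $0\in\mathcal F(0)$. The inequality (CIE) corresponds to $\mathcal F=F+C$. A function given only near $0$ is regarded as infinite outside a small closed ball.

Let $M=\{1,\dots,m\}$. A *pattern* $\Pi$ is a family of bounded linear operators $Q_i:X\to X_i$ and $P_i:Y_i\to Y$ $(i\in M)$ between Banach spaces. Put $W=\prod_iY_i$ and $Pw=\sum_iP_iw_i$. After rescaling, $\|P\|\le1$ and $\|Q_i\|\le1$. For $D\subset M$ and $x\in X$, let

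$$W_D=\{w\in W:w_i=0\ \ \forall i\notin D\},\qquad \|x\|_D=\max_{i\in D}\|Q_ix\|,\qquad M(x)=\{i:Q_ix\ne0\}.$$

A maximum over the empty set is $0$.

A *perturbation* $g$ is a family of functions $g_i:X_i\to Y_i$ that vanish at $0$ and are Lipschitz near $0$. We write $g(x)=(g_i(Q_ix))_{i\in M}$ and

$$|g|=\max_{i\in M}\ \limsup_{u,u'\to0,\ u\ne u'}\frac{\|g_i(u)-g_i(u')\|}{\|u-u'\|}.$$

Thus size is measured by the Lipschitz modulus, whereas [22] uses the calmness modulus within a subsmooth class. We call $g$ *null* if $|g|=0$. This holds, for instance, if each $g_i$ is $C^1$ with $g_i'(0)=0$. The perturbed solution set and residual are

$$S(g)=\{x:Pg(x)\in\mathcal F(x)\},\qquad \rho_g(x)=d(Pg(x),\mathcal F(x)).$$

Let $\tau(g)$ be the infimum of all $\tau>0$ such that $d(x,S(g))\le\tau\rho_g(x)$ for all $x$ near $0$.

**Definition 2.1.** $\mathcal F$ has a *$\Pi$-stable error bound* if there are $\eta,\tau>0$ such that $\tau(g)\le\tau$ whenever $|g|<\eta$.

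This property is unchanged when a null perturbation is added to $\mathcal F$. Results on convex or polyhedral $\mathcal F$ therefore extend to systems with smooth nonlinear terms that follow $\Pi$.

A multifunction $\Psi:X\rightrightarrows Z$ with $0\in\Psi(0)$ is *metrically regular* at $(0,0)$ if $d(x,\Psi^{-1}(z))\le\kappa\, d(z,\Psi(x))$ for some $\kappa>0$ and all $(x,z)$ near $(0,0)$. Besides Hoffman's bound and Ekeland's principle, we use the Robinson–Ursescu and Lyusternik–Graves theorems (see [21, Sect. 1.3] and [6, Chap. 5]).

**Lemma 2.2.** *Let $\Psi:X\rightrightarrows Z$ be a closed multifunction between Banach spaces with $0\in\Psi(0)$.*

(i) *If its graph is convex and $\mathbb R_+\Psi(X)=Z$, then $\Psi$ is metrically regular at $(0,0)$.*

(ii) *Metric regularity at $(0,0)$ is preserved on adding a function whose value and Lipschitz modulus at $0$ are zero.*

A *sparse system* consists of inequalities

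$$F_i(Q_ix)\le_{C_i}0\qquad(i\in M). \tag{2.1}$$

Here $X$ is a finite product of Banach spaces, and $Q_i$ is the projection onto the variables allowed in the $i$th constraint. Each $C_i\subset Y_i$ is a closed convex cone, and $F_i$ is Lipschitz near $0$ with $F_i(0)\in-C_i$. We take $Y=W$, $P=\mathrm{Id}$ and $\mathcal F(x)=\prod_i(F_i(Q_ix)+C_i)$.

Suppose that $C\neq Y$ and $e\in\operatorname{int}C$. A function $G$ with values in $Y$, Lipschitz near $0$, will be called *subsmooth* at $0$ if, for each $\varepsilon>0$,

$$G((1-s)u+su')\le_C(1-s)G(u)+sG(u')+\varepsilon s\|u-u'\|e \tag{2.2}$$

for all $s\in[0,1]$ and all $u,u'$ near $0$. This vector form of approximate convexity [18] does not depend on $e$.

Locally Lipschitz functions that are quasi-subsmooth at $0$ in the sense of [22] satisfy (2.2). Indeed, Lemmas 2.5 and 3.6(i) of [22] give

$$\langle x^*,u-z\rangle\le\langle y^*,G(u)-G(z)\rangle+\tfrac\varepsilon2\|u-z\|$$

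for all $u,z$ near $0$, all $y^*\in C^+$ with $\langle y^*,e\rangle=1$, and all Clarke subgradients $x^*$ of $y^*\circ G$ at $z$. Take $z=(1-s)u+su'$ and combine the inequalities for $u$ and $u'$ with weights $1-s$ and $s$.

A closed convex cone $C$ in a finite-dimensional space is *amenable* [14] if each face $K$ admits a constant $\kappa$ with $d(y,K)\le\kappa\,d(y,C)$ for all $y\in\operatorname{span}K$. In that case

$$d(c,K)\le(1+\kappa)\,d(c,\operatorname{span}K)\qquad\forall c\in C. \tag{2.3}$$

Polyhedral cones, symmetric cones and finite products of these are amenable [14].

Finally, a pair $(x,w)\in X\times W$ is *$\varepsilon$-admissible* if $\|w_i\|\le\varepsilon\|Q_ix\|$ for all $i$. Constructing a perturbation along a sequence, as in the next lemma, is a device used in [8, 9].

**Lemma 2.3.** *Let $(x_n,w_n)$ be $\varepsilon_n$-admissible, with $x_n\to0$ and $\varepsilon_n\to0$. There is a null perturbation $g$, with every $g_i$ globally $1$-Lipschitz, such that for infinitely many $n$*

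$$g(x)=w_n\quad\text{whenever}\quad \|Q_i(x-x_n)\|\le\tfrac12\|Q_ix_n\|\ \ \forall i\in M(x_n).$$

*Proof.* Pass to a subsequence along which $M(x_n)$ is a fixed set $D$ and $\sum\varepsilon_n\le1/4$. We may also require that, for $i\in D$, the numbers $t_{n,i}=\|Q_ix_n\|$ decrease by a factor of at least $16$ at each step. Let $\chi$ be $4$-Lipschitz, equal to $1$ on $[1/2,2]$ and to $0$ outside $(1/4,4)$. Put $g_i=0$ for $i\notin D$, and

$$g_i(u)=\sum_n\chi(\|u\|/t_{n,i})\,w_{n,i}\qquad(i\in D).$$

At most one term is nonzero at any point. The $n$th term is $4\varepsilon_n$-Lipschitz and vanishes near $0$. The assertions follow. □

## 3. Augmenting paths

In this section the graph of $\mathcal F$ is convex. Let $H$ be the multifunction whose graph is the convex cone $\mathbb R_+\operatorname{gph}\mathcal F$, and let $R=H(X)$. Thus $y\in H(x)$ exactly when $sy\in\mathcal F(sx)$ for all small $s>0$.

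Starting from $I_0=\emptyset$, define

$$V_l=PW_{I_l},\qquad I_{l+1}=\{i\in M:Q_ix\ne0\text{ for some }x\in H^{-1}(V_l)\}.$$

The sets $I_l$ increase, and we denote their limit by $I$. Put $V=PW_I$ and $E=M\setminus I$. Then

$$\|x\|_E=0\qquad\forall x\in H^{-1}(V). \tag{3.1}$$

For a linear operator $\mathcal F$, the sequence $(V_l)$ is the second Wong sequence of [11]. Its relation to maximal rank is known [11, 15], and the analogy with augmenting paths in bipartite matching is noted in [11]. We extend this mechanism to convex multifunctions and nonlinear perturbations.

**Definition 3.1.** An *augmenting path* is a sequence $(p_l,q_l)_{l=1}^k$, where $p_l\in P_{i_l}Y_{i_l}$ and $q_l\in Q_{i_l}^*X_{i_l}^*$ for some $i_l\in M$, such that:

(P1) $q_1(x_0)>0$ for some $x_0\in\mathcal F^{-1}(0)$;

(P2) for $1\le l<k$, we have $\pm p_l\in R$, and $t_1p_1+\dots+t_lp_l\in H(x)$ implies $q_{l+1}(x)=t_l$;

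(P3) $p_k\notin R$.

For example, consider the equations $x_{l+1}=g_l(x_l)$ for $l<k$, together with $0=g_k(x_k)$. The unit vectors and coordinate functionals form a path of length $k$.

**Proposition 3.2.** *There is no augmenting path if and only if $V\subset R$.*

*Proof.* Given a path, (P1) yields $i_1\in I_1$. If $i_l\in I_l$ and $l<k$, then any $x\in H^{-1}(p_l)$ lies in $H^{-1}(V_l)$ and satisfies $q_{l+1}(x)=1$. Hence $i_{l+1}\in I_{l+1}$. It follows that $p_k\in V\setminus R$.

Conversely, let $k$ be the least index with $V_k\not\subset R$. Since $R$ is a convex cone, there are $i_k\in I_k\setminus I_{k-1}$ and $p_k\in P_{i_k}Y_{i_k}\setminus R$. We construct the rest of the path backwards.

Suppose that $i_{l+1}\in I_{l+1}\setminus I_l$ has been chosen, where $0\le l<k$. By the Hahn–Banach theorem, some $q_{l+1}\in Q_{i_{l+1}}^*X_{i_{l+1}}^*$ takes a positive value on $H^{-1}(V_l)$. If $l=0$, this gives (P1) and we stop.

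If $l\ge1$, then $q_{l+1}$ vanishes on $H^{-1}(V_{l-1})$, and in particular on $H^{-1}(0)$. Let $v\in V_l$. As $V_l\subset R$, we can fix $x'\in H^{-1}(-v)$. Every $x\in H^{-1}(v)$ satisfies $x+x'\in H^{-1}(0)$, so $q_{l+1}$ has a constant value $\lambda(v)$ on the nonempty set $H^{-1}(v)$.

The function $\lambda$ is additive and positively homogeneous on $V_l$, hence linear. It is nonzero and vanishes on $V_{l-1}$. Thus there are $i_l\in I_l\setminus I_{l-1}$ and $p_l\in P_{i_l}Y_{i_l}$ with $\lambda(p_l)=1$. The vectors $p_1,\dots,p_{l-1}$ chosen subsequently lie in $V_{l-1}$, so (P2) holds. □

**Proposition 3.3.** *Suppose that there is an augmenting path.*

(i) *Let $\varphi\in C^1(\mathbb R)$ vanish at $0$ and be positive elsewhere. There is a null perturbation $g$ with $Pg(x)=\sum_l\varphi(q_l(x))p_l$. It satisfies*

$$S(g)\subset\ker q_1,\qquad \rho_g(sx_0)\le\varphi(sq_1(x_0))\|p_1\|\quad(0\le s\le1).$$

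*In particular, $\tau(g)=\infty$.*

(ii) *There are linear perturbations $g$ with $|g|$ arbitrarily small and $\tau(g)$ arbitrarily large.*

*Proof.* By (P2) and (P3),

$$t_1p_1+\dots+t_kp_k\in R\ \Longrightarrow\ t_k\le0. \tag{3.2}$$

(i) Write $q_l=Q_{i_l}^*u_l^*$ and $p_l=P_{i_l}y_l$, and put $g_i(u)=\sum_{l:\,i_l=i}\varphi(\langle u_l^*,u\rangle)y_l$. This perturbation is null because $\varphi'(0)=0$.

Let $x\in S(g)$. By (3.2), $q_k(x)=0$. If $q_j(x)=0$ for all $j>l$, then (P2) gives $\varphi(q_l(x))=q_{l+1}(x)=0$, so $q_l(x)=0$. Hence $q_1(x)=0$.

By (P2) we also have $q_l(x_0)=0$ for $l\ge2$, which proves the residual estimate. Thus $\rho_g(sx_0)=o(s)$, whereas $d(sx_0,S(g))\ge sq_1(x_0)/\|q_1\|$.

(ii) Choose $x_l\in H^{-1}(p_l)$ for $1\le l<k$. For small $t>0$, put $x=x_0+\sum_{l=1}^{k-1}t^lx_l$. Then $q_1(x)=q_1(x_0)+O(t)$, and (P2) gives $q_l(x)=t^{l-1}+O(t^l)$ for $l\ge2$. Hence there is a linear perturbation with $|g|=O(t)$ and

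$$Pg(u)=\sum_{l=1}^{k-1}\frac{t^l}{q_l(x)}\,q_l(u)p_l+t\,q_k(u)p_k .$$

By (3.2), $q_k\le0$ on $S(g)$, so $d(sx,S(g))\ge sq_k(x)/\|q_k\|>0$ for $s>0$. For small $s$ we have $s\sum_{l=1}^{k-1}t^lp_l\in\mathcal F(sx)$, so $\rho_g(sx)\le st\,q_k(x)\|p_k\|$. Therefore $\tau(g)\ge(t\|p_k\|\|q_k\|)^{-1}$. □

With $\varphi(s)=e^{-1/s^2}$, part (i) gives a $C^\infty$ perturbation, flat at $0$, that leaves no Hölder error bound of any exponent.

**Lemma 3.4.** *Suppose that there is no augmenting path.*

(i) *The multifunction $\Psi:X\rightrightarrows W_I$ given by $\Psi(x)=\{w\in W_I:Pw\in\mathcal F(x)\}$ is metrically regular at $(0,0)$.*

(ii) *If $\|x\|_E\le\tau\,d(0,\mathcal F(x))$ near $0$, then $\|x\|_E\le\tau\,d(Pw,\mathcal F(x))$ for all $(x,w)\in X\times W_I$ near $(0,0)$.*

*Proof.* Part (i) follows from Proposition 3.2 and Lemma 2.2(i). For (ii), use (i) to choose $u\in\Psi^{-1}(-w)$ near $0$. Then $\|u\|_E=0$ by (3.1), and convexity gives $\frac12(\mathcal F(x)-Pw)\subset\mathcal F(\frac{x+u}2)$. Apply the hypothesis at $\frac{x+u}2$. □

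Now let $X,Y$ be finite-dimensional and let

$$\mathcal F(x)=Ax+b+C,\qquad b\in-C, \tag{3.3}$$

with $A$ linear. Let $S=\mathcal F^{-1}(0)$, and let $K$ be the smallest face of $C$ containing $-(AS+b)$. Put $N=\operatorname{span}K$, and let $\pi:Y\to Y/N$ be the quotient map. Then $b\in N$ and $AS\subset N$, and there is $\hat x\in S$ with $-(A\hat x+b)\in\operatorname{ri}K$. Consequently, for $x\in X$ and $v\in Ax+N$,

$$sv\in A(\hat x+sx)+b+K\qquad\text{for all small }s>0. \tag{3.4}$$

Let $\mathcal L$ be the space of operators $\sum_iP_iT_iQ_i$ with $T_i:X_i\to Y_i$ bounded and linear.

**Proposition 3.5.** *The multifunction (3.3) has no augmenting path if and only if*

$$\operatorname{rank}\pi A=\max_{L\in\mathcal L}\operatorname{rank}\pi(A+L). \tag{3.5}$$

*In this case $V\subset AX+N$.*

*Proof.* Suppose that $v\in H(x)$ and $-v\in H(x')$. For small $s>0$, write $sv=sAx+b+c$ and $-sv=sAx'+b+c'$ with $c,c'\in C$. Averaging shows that $\frac{c+c'}2\in-(AS+b)\subset K$. Hence $c\in K$ and $v\in Ax+N$.

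Together with (3.4), this shows that a subspace $V'$ lies in $R$ exactly when it lies in $AX+N$. It also shows that, in this case, $\operatorname{span}H^{-1}(V')=A^{-1}(V'+N)$. The last assertion of the proposition follows.

Moreover, the sets $I_l$ for $\mathcal F$ agree with those for the operator $\pi A$ and the pattern $(\pi P_i,Q_i)$, up to and including the first index, if any, at which $V_l\not\subset R$. By Proposition 3.2, one of these two systems has a path exactly when the other does. So we may assume that $\mathcal F=A$ and $\pi=\mathrm{Id}$. This case is known [11, 15], and we include the short argument.

If $V\subset AX$, then $A^{-1}(V)$ has dimension $\dim V+\dim\ker A$. By (3.1), every $A+L$ maps it into $V$. Hence $\dim\ker(A+L)\ge\dim\ker A$.

If there is a path, put $L=\sum_lq_l(\cdot)p_l$. Since $R=AX$ is a subspace, $Ax=Lx$ forces $q_k(x)=0$. Then (P2) gives $q_l(x)=0$ for all $l$. Thus $\ker(A-L)\subset\ker A\cap\ker q_1\subsetneq\ker A$. □

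## 4. Main results

Let $\mathcal F$ again be any closed multifunction with $0\in\mathcal F(0)$. Denote by $\Gamma_\varepsilon$ the closed set of $\varepsilon$-admissible pairs $(x,w)$ with $Pw\in\mathcal F(x)$. Consider two conditions, in which no perturbation function appears.

**(S1)** There are $\varepsilon,\kappa>0$ such that

$$\liminf_{s\downarrow0}\frac1s\,d\big(x,\mathcal F^{-1}(P(w+sz))\big)\le\kappa$$

whenever $(x,w)\in\Gamma_\varepsilon$, $\|x\|<\varepsilon$, $z\in W_{M(x)}$ and $\|z\|\le1$.

**(S2)** For each $\varepsilon>0$ there are $\eta,\kappa'>0$ such that

$$d((x,w),\Gamma_\varepsilon)\le\kappa'\,d(Pw,\mathcal F(x))$$

for all $\eta$-admissible pairs $(x,w)$ with $\|x\|<\eta$.

Condition (S1) asks for regularity only in the blocks whose arguments are nonzero. Condition (S2) is automatic for polyhedral multifunctions and for sparse systems, as Lemma 4.2 shows.

**Theorem 4.1.** *The following statements are equivalent:*

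(i) *$\mathcal F$ has a $\Pi$-stable error bound.*

(ii) *$\tau(g)<\infty$ for every null perturbation $g$.*

(iii) *Conditions* (S1) *and* (S2) *hold.*

*Proof.* The implication (i)⇒(ii) is trivial.

(ii)⇒(iii). Suppose that (S1) fails. For each $n$ we can find $(x_n,w_n)\in\Gamma_{1/n}$ with $\|x_n\|<1/n$, a vector $z_n\in W_{M(x_n)}$ with $\|z_n\|\le1$, and $s_n>0$ such that $w_n'=w_n+s_nz_n$ satisfies

$$d(x_n,\mathcal F^{-1}(Pw_n'))>ns_n,\qquad 2ns_n\le\|Q_ix_n\|\quad\forall i\in M(x_n). \tag{4.1}$$

The pair $(x_n,w_n')$ is $2/n$-admissible. Take $g$ from Lemma 2.3 for these pairs, and take $\tau>\tau(g)$. For the indices supplied by the lemma, $\rho_g(x_n)\le s_n$. For large such $n$ there is thus $x_n'\in S(g)$ with $\|x_n'-x_n\|\le2\tau s_n\le ns_n$. Then $g(x_n')=w_n'$, contradicting (4.1).

Suppose that (S2) fails for some $\varepsilon$. There are $1/n$-admissible pairs $(x_n,w_n)$ with $x_n\to0$ and $d((x_n,w_n),\Gamma_\varepsilon)>nr_n$, where $r_n=d(Pw_n,\mathcal F(x_n))$. Take $g$ from Lemma 2.3 and $\tau>\tau(g)$. For large indices supplied by the lemma, choose $x_n'$ in the closed set $S(g)$ with

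$$\|x_n'-x_n\|\le2d(x_n,S(g))\le2\min\{\tau r_n,\|x_n\|\}.$$

As $g$ is null, $(x_n',g(x_n'))\in\Gamma_\varepsilon$ eventually. This pair is within $2\tau r_n$ of $(x_n,w_n)$, a contradiction.

(iii)⇒(i). In (S1) we may assume that $\kappa\ge1$ and $\varepsilon\le1/(4\kappa)$. Take $\eta\le\varepsilon/3$ and $\kappa'$ from (S2). Let $|g|<\eta$, and choose $\delta\in(0,\eta)$ such that every $g_i$ is $\eta$-Lipschitz on $B[0,\delta]$. Put

$$\Omega=\{(x,w)\in\Gamma_\varepsilon:\|x\|\le\delta\},\qquad f(x,w)=\|w-g(x)\|.$$

We claim that if $(x,w)\in\Omega$, $\|x\|<\delta$ and $f(x,w)>0$, then some $(x',w')\in\Omega$ satisfies

$$f(x',w')+\frac1{5\kappa}\|(x',w')-(x,w)\|<f(x,w). \tag{4.2}$$

Let $v=g(x)-w$. Put $z_i=v_i/\|v_i\|$ if $v_i\ne0$, and $z_i=0$ otherwise. Then $z\in W_{M(x)}$. By (S1), there are arbitrarily small $s>0$ and points $x'$ such that $w'=w+sz$ satisfies $Pw'\in\mathcal F(x')$ and $\|x'-x\|\le2\kappa s$. For small $s$,

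$$f(x',w')\le f(x,w)-s+2\kappa\eta s\le f(x,w)-s/2,$$

which gives the inequality (4.2).

It remains to check that $\|w_i'\|\le\varepsilon\|Q_ix'\|$. If $Q_ix=0$, then $w_i'=0$. If $\|w_i\|<\varepsilon\|Q_ix\|$, the inequality persists for small $s$. Suppose that $\|w_i\|=\varepsilon\|Q_ix\|>0$. Then $\|g_i(Q_ix)\|\le\frac13\|w_i\|$ and $0<\|v_i\|\le\frac43\|w_i\|$. With $\theta=s/\|v_i\|$ we have $w_i'=(1-\theta)w_i+\theta g_i(Q_ix)$, so

$$\|w_i'\|\le\|w_i\|-\tfrac23\theta\|w_i\|\le\|w_i\|-\tfrac s2\le\varepsilon\|Q_ix\|-2\varepsilon\kappa s\le\varepsilon\|Q_ix'\|.$$

This proves the claim.

Now let $\|x\|<\delta/(23\kappa)$ and $x\notin S(g)$. By (S2) and $(0,0)\in\Gamma_\varepsilon$,

$$0<a:=d((x,g(x)),\Gamma_\varepsilon)\le\min\{\|x\|,\kappa'\rho_g(x)\}.$$

Choose $(x_1,w_1)\in\Gamma_\varepsilon$ within $2a$ of $(x,g(x))$. It lies in $\Omega$, and $f(x_1,w_1)\le4a$. Ekeland's principle gives $(x_2,w_2)\in\Omega$, within $20\kappa a$ of $(x_1,w_1)$, that minimizes $f+\frac1{5\kappa}\|\cdot-(x_2,w_2)\|$ on $\Omega$. Since $\|x_2\|\le23\kappa\|x\|<\delta$, the claim forces $f(x_2,w_2)=0$. Hence $x_2\in S(g)$ and

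$$d(x,S(g))\le22\kappa a\le22\kappa\kappa'\rho_g(x).\qquad\square$$

The neighborhood obtained in this proof depends on $g$ only through $\delta$. The descent argument follows Aubin's criterion for metric regularity [3]. Normalizing each block separately is what keeps the descent inside $\Gamma_\varepsilon$ when the $\|Q_ix\|$ have different orders of magnitude.

**Lemma 4.2.** *Condition* (S2) *holds in each of the following cases:*

(a) *All spaces are finite-dimensional, and $\operatorname{gph}\mathcal F$ is a finite union of convex polyhedra.*

(b) *$\mathcal F$ comes from a sparse system (2.1).*

(c) *$\operatorname{gph}\mathcal F$ is convex and, with $I$ as in Section 3, there is $\kappa_0>0$ such that $d(x,\mathcal F^{-1}(Pw))\le\kappa_0\,d(Pw,\mathcal F(x))$ for all $(x,w)\in X\times W_I$ near $(0,0)$.*

*Proof.* We first find $\kappa\ge1$ and $\eta_0\in(0,1]$ with the following property. Let $D\subset M$, and let $(x,w)$ be $\eta_0$-admissible with $\|x\|<\eta_0$ and $0<r:=d(Pw,\mathcal F(x))<\infty$. Then some pair $(x',w')$ satisfies

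$$Pw'\in\mathcal F(x'),\qquad w_i'=0\ \ (i\in D),\qquad\|(x',w')-(x,w)\|\le\kappa(r+\|x\|_D). \tag{4.3}$$

(a) If $r\ge\|x\|$, take $(0,0)$. Otherwise choose $y\in\mathcal F(x)$ with $\|y-Pw\|=r$. For small $\eta_0$, the point $(x,y)$ lies in one of the polyhedra $G$ that contain $(0,0)$. The linear system $(x',Pw')\in G$, $w_i'=0$ $(i\in D)$ has the zero solution. Hoffman's bound gives (4.3), with one constant for the finitely many choices of $G$ and $D$.

(b) Obtain $x'$ from $x$ by setting to zero all variables allowed in the constraints of $D$. Then $\|x'-x\|=\|x\|_D$, and $0\in F_i(Q_ix')+C_i$ for $i\in D$. For $i\notin D$, choose $w_i'\in F_i(Q_ix')+C_i$ within $2r+\ell\|x\|_D$ of $w_i$, where $\ell$ is a common Lipschitz constant.

(c) Obtain $w'$ from $w$ by keeping only the components in $I\setminus D$. Then $\|w-w'\|\le\eta_0(\|x\|_D+\|x\|_E)$. Choose $x'\in\mathcal F^{-1}(Pw')$ with $\|x'-x\|\le2\kappa_0(r+\|w-w'\|)$. By (3.1), $\|x\|_E\le\|x-x'\|$. If $4\kappa_0\eta_0\le1$, these inequalities give $\|x'-x\|\le4\kappa_0r+\|x\|_D$, and (4.3) follows.

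To deduce (S2), let $\varepsilon\in(0,1]$, and put $\eta=\min\{\eta_0,\varepsilon/2\}$ and $\Lambda=8\kappa/\varepsilon$. Let $(x,w)$ be $\eta$-admissible with $\|x\|<\eta$. We may assume that $0<r<\infty$.

One of the intervals $(t,\Lambda t]$ with $t\in\{r,\Lambda r,\dots,\Lambda^mr\}$ contains none of the $m$ numbers $\|Q_ix\|$. For this $t$, apply (4.3) with $D=\{i:\|Q_ix\|\le t\}$. The displacement is at most $2\kappa t$. For $i\notin D$ we have $2\kappa t<\frac\varepsilon4\|Q_ix\|$, and therefore

$$\|w_i'\|\le\tfrac34\varepsilon\|Q_ix\|\le\varepsilon\|Q_ix'\|.$$

Thus $(x',w')\in\Gamma_\varepsilon$, and (S2) holds with $\kappa'=2\kappa\Lambda^m$. □

**Corollary 4.3.** *In cases* (a) *and* (b) *of Lemma 4.2, $\mathcal F$ has a $\Pi$-stable error bound if and only if* (S1) *holds. In case* (a)*, condition* (S1) *is equivalent to the existence of $\varepsilon>0$ such that, for every $(x,w)\in\Gamma_\varepsilon$ with $\|x\|<\varepsilon$, the projection onto $Y$ of the contingent cone to $\operatorname{gph}\mathcal F$ at $(x,Pw)$ contains $PW_{M(x)}$.*

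*Proof.* Only the last statement needs comment. Near each of its points, the graph coincides with a translate of its contingent cone. There are finitely many such cones, each a finite union of polyhedral cones. By Hoffman's bound there is one constant $\kappa$ such that each $y$ in the projection of any of these cones comes from a pair $(u,y)$ in that cone with $\|u\|\le\kappa\|y\|$. □

Case (a) covers smooth complementarity and disjunctive constraints whose nonlinear terms follow $\Pi$. We now return to convex multifunctions.

**Theorem 4.4.** *Let $\operatorname{gph}\mathcal F$ be closed and convex. Then $\mathcal F$ has a $\Pi$-stable error bound if and only if $\tau(0)<\infty$, there is no augmenting path, and* (S2) *holds.*

*Proof.* Necessity follows from Theorem 4.1 and Proposition 3.3. For sufficiency we verify (S1). Take $\tau>\tau(0)$. By (3.1),

$$\|x\|_E\le d(x,S(0))\le\tau\,d(0,\mathcal F(x))\qquad\text{near }0.$$

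Let $\varepsilon<1/\tau$ be small, and let $(x,w)\in\Gamma_\varepsilon$ with $\|x\|<\varepsilon$. Write $w=w'+w''$ with $w'\in W_I$ and $w''\in W_E$. Lemma 3.4(ii) gives

$$\|x\|_E\le\tau\,d(Pw',\mathcal F(x))\le\tau\|w''\|\le\tau\varepsilon\|x\|_E.$$

Hence $M(x)\subset I$ and $w\in W_I$. Now (S1) follows from Lemma 3.4(i). □

For the data (3.3), a *realization* is a function $F(x)=b+Ax-Pg(x)$, where each $g_i$ is $C^1$ with $g_i(0)=0$ and $g_i'(0)=0$. It is *quadratic* if each $g_i$ is a homogeneous quadratic map, possibly zero.

We say that $F$ *obeys the multiplier rule* if, whenever $0$ locally minimizes $x^*\in X^*$ subject to $F(x)\le_C0$, there is $\lambda$ with

$$\lambda\in C^+,\qquad\langle\lambda,b\rangle=0,\qquad x^*+A^*\lambda=0. \tag{4.4}$$

We keep the notation $S,K,N,\pi,\hat x$ of Section 3.

**Theorem 4.5.** *Let all spaces be finite-dimensional, let $C$ be amenable, and let $\mathcal F$ be given by (3.3). The following statements are equivalent:*

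(i) *$\mathcal F$, or equivalently $F+C$ for any realization $F$, has a $\Pi$-stable error bound.*

(ii) *$\tau(g)$ is bounded over all sufficiently small linear perturbations $g$ of $\mathcal F$.*

(iii) *Every realization has a local error bound at $0$.*

(iv) *Every quadratic realization obeys the multiplier rule.*

(v) *The following two conditions hold:*

$$AX\cap\operatorname{cl}(C+N)\subset N,\qquad\operatorname{rank}\pi A=\max_{L\in\mathcal L}\operatorname{rank}\pi(A+L). \tag{4.5}$$

*If $C$ is polyhedral, the inclusion in (4.5) always holds.*

*Proof.* Clearly (i) implies (ii) and (iii).

*An error bound implies the multiplier rule.* Let a realization $F$ have an error bound with constant $\tau$, and let $0$ locally minimize $x^*$ on its solution set. Then $\langle x^*,x\rangle+\tau\|x^*\|d(F(x),-C)\ge0$ near $0$. Since $F(x)=b+Ax+o(\|x\|)$, the convex function

$$x\mapsto\langle x^*,x\rangle+\tau\|x^*\|\,d(b+Ax,-C)$$

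has nonnegative directional derivatives at $0$. The convex chain rule gives (4.4). In particular, (iii) implies (iv).

*The multiplier rule for the affine realization implies the inclusion in (4.5).* Let $Au\in\operatorname{cl}(C+N)$, and let $x^*$ vanish on $S$. Take $\lambda$ from (4.4). Then $\langle\lambda,A\hat x+b\rangle=0$. Since $\lambda\in C^+$ vanishes at a point of $\operatorname{ri}K$, it vanishes on $N$. Hence $-\langle x^*,u\rangle=\langle\lambda,Au\rangle\ge0$. As $x^*$ is an arbitrary functional vanishing on $S$, we get $u\in\operatorname{span}S$, and so $Au\in N$.

These two steps show that each of (ii) and (iv) implies the inclusion. With Hoffman's bound, they also prove the statement about polyhedral cones.

*Each of* (ii) *and* (iv) *implies the rank condition.* By Proposition 3.5, it suffices to exclude an augmenting path. Under (ii), this is Proposition 3.3(ii). Under (iv), apply Proposition 3.3(i) with $\varphi(s)=s^2$. The functional $-q_1$ vanishes on the solution set of the resulting quadratic realization. Thus (4.4) gives $q_1=A^*\lambda$, which leads to the contradiction

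$$0<q_1(x_0)=\langle\lambda,Ax_0+b\rangle\le0.$$

(v)⇒(i). The closed cone $\pi(\operatorname{cl}(C+N))$ meets the subspace $\pi AX$ only at $0$. By compactness, $d(c,N)$ is at most a constant multiple of $d(c,AX+N)$ for $c\in C$. With (2.3), this gives $\kappa_1$ such that

$$d(c,K)\le\kappa_1\,d(c,AX+N)\qquad\forall c\in C.$$

Let $x\in X$ and $v\in AX+N$. Choose $c\in C$ with $\|Ax+b+c-v\|=r:=d(v,\mathcal F(x))$. Then $d(c,AX+N)\le r$, and hence $d(v,Ax+b+K)\le(1+\kappa_1)r$.

By (3.4) and Lemma 2.2(i), the multifunction $x\mapsto Ax+b+K$, with values in $AX+N$, is metrically regular at $(0,0)$. Consequently, for some $\kappa_0$,

$$d(x,\mathcal F^{-1}(v))\le\kappa_0\,d(v,\mathcal F(x))\qquad\text{for all }(x,v)\in X\times(AX+N)\text{ near }(0,0).$$

In particular $\tau(0)<\infty$. By Proposition 3.5, there is no augmenting path and $V\subset AX+N$. Lemma 4.2(c) and Theorem 4.4 now give (i). □

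The inclusion in (4.5) is a form of Pataki's closedness condition [19]. In nonlinear programming, the rank condition forces every realization to have constant rank of the subspace component. That property is known to yield multipliers and, for $C^2$ data, an error bound [2]. Its conic version and the associated multiplier rule are studied in [1]. Theorem 4.5 adds stability and shows that, given only $(A,b,\Pi)$, no weaker condition can guarantee even the existence of multipliers.

Suppose that $C$ is given by linear equations and inequalities and that all data are rational. Then $K$ is found by linear programming. The sets $I_l$ for $\pi A$ are found by Gaussian elimination, so (v) can be tested in polynomial time. For any polyhedral $C$, condition (v) holds for all Jacobians in $A+\mathcal L$ outside a proper algebraic subset, because $C$ has finitely many faces.

**Remark.** Amenability cannot be weakened in Theorem 4.5. Let $K$ be any face of a finite-dimensional closed convex cone $C$, with span $N$, and let $c_0\in\operatorname{ri}K$. Take $X=\mathbb R^2$, $A(s,t)=tc_0$ and $b=0$. Use one block, with $Q_1(s,t)=s$ and $P_1$ the inclusion of $N$. Then $K$ is the face defined after (3.3), and (v) holds.

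Suppose that (ii) holds. For small $v\in N$, the perturbation $g_1(s)=sv$ has, by homogeneity, a global error bound with a constant $\tau$ independent of $v$. Hence some $(s,t)$ within $\tau\,d(v,C)$ of $(1,0)$ satisfies $sv-tc_0\in C\cap N=K$. It follows that

$$d(v,K)\le\tau(\|v\|+\|c_0\|)\,d(v,C).$$

So (v) implies (ii) for all data only if $C$ is amenable. Since $\tau(0)<\infty$ in this example, (S2) cannot be omitted from Theorem 4.4.

We turn to sparse systems. The $i$th constraint of (2.1) is of *convex type* if, near $0$, $F_i$ is the sum of a $C_i$-convex function and a function strictly differentiable at $0$. It is of *subsmooth type* if $C_i\neq Y_i$ has nonempty interior, $F_i(0)=0$, and $F_i$ is subsmooth at $0$. The splitting below is a nonlinear conic counterpart of the Dulmage–Mendelsohn decomposition [7].

**Theorem 4.6.** *Let every constraint of the sparse system (2.1) be of convex or subsmooth type. The system has a $\Pi$-stable error bound if and only if there is a set $E\subset M$ with the following two properties:*

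(a) *The subsystem $E$ has a strong error bound in its own variables: for some $\kappa$ and all $x$ near $0$,*

$$\|x\|_E\le\kappa\max_{i\in E}d(F_i(Q_ix),-C_i).$$

(b) *The other constraints are regular once these variables are fixed: the multifunction $x\mapsto\prod_{i\notin E}(F_i(Q_ix)+C_i)$ on $U=\{x:\|x\|_E=0\}$ is metrically regular at $(0,0)$.*

*Proof.* *Sufficiency.* Let $(x,w)\in\Gamma_\varepsilon$ with $\|x\|<\varepsilon$, where $\varepsilon<1/\kappa$ is small. By (a), $\|x\|_E\le\kappa\varepsilon\|x\|_E$. Thus $x\in U$, and $w_i=0$ for $i\in E$. The constraints of $E$ hold throughout $U$, so (b) gives (S1). Corollary 4.3 applies.

*Necessity.* Null perturbations preserve stability and (a). They preserve (b) by Lemma 2.2(ii). We may therefore assume that the functions of convex type are $C_i$-convex.

*Step 1: a convex model.* For each constraint of subsmooth type, choose $e_i$ with $B[e_i,1]\subset C_i$. Then $y\le_{C_i}\|y\|e_i$ for all $y$. Put

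$$\phi_i(u)=\min\{t:F_i(u)\le_{C_i}te_i\},\qquad h_i(u)=\limsup_{s\downarrow0}\frac{\phi_i(su)}s.$$

The function $\phi_i$ is Lipschitz near $0$, satisfies the scalar form of (2.2), and obeys

$$[\phi_i(u)]_+\le d(F_i(u),-C_i)\le\|e_i\|\,[\phi_i(u)]_+. \tag{4.6}$$

Hence $h_i$ is Lipschitz and sublinear. Taking $u=0$ in (2.2) shows that $h_i\le\phi_i+o(\|\cdot\|)$.

Let $\theta(r)$ be the supremum of $[h_i(u)-\phi_i(u)]_+/\|u\|$ over these $i$ and $0<\|u\|\le r$. For small $t$, put $\omega(t)=\int_0^{2t}\theta(r)\,dr$. Since $\theta$ is nondecreasing and tends to $0$ at $0$, the function $\omega(\|\cdot\|)$ has Lipschitz modulus zero at $0$, and

$$h_i(u)\le\phi_i(u)+\omega(\|u\|)\qquad\text{near }0. \tag{4.7}$$

Let $\mathcal F^c$ be the convex sparse system obtained by replacing each constraint of subsmooth type by the scalar constraint $h_i(Q_ix)\le0$. Write $S^c(g)$ for its perturbed solution sets.

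Given a null perturbation $g$ of $\mathcal F^c$, define a null perturbation $\tilde g$ of $\mathcal F$. Put $\tilde g_i=g_i$ for convex type, and $\tilde g_i=(g_i-\omega(\|\cdot\|))e_i$ for subsmooth type. By (4.7), $S(\tilde g)\subset S^c(g)$ near $0$. By convexity and (4.6), there is a constant $\gamma$ such that, for each fixed $x$,

$$\rho_{\tilde g}(sx)\le\gamma s\,d(0,\mathcal F^c(x))+o(s).$$

Stability of $\mathcal F$ therefore gives $\tau$ such that

$$\limsup_{s\downarrow0}\frac1s\,d(sx,S^c(g))\le\tau\,d(0,\mathcal F^c(x))\qquad\forall x\in X. \tag{4.8}$$

By (4.8) and Proposition 3.3(i), $\mathcal F^c$ has no augmenting path. Let $I$ and $E$ be the sets of Section 3 for $\mathcal F^c$.

*Step 2: proof of* (a). With $g=0$, (4.8) and (3.1) give $\|x\|_E\le\tau\,d(0,\mathcal F^c(x))$. For $i\in I$, let $w_i$ be the increment of the $i$th function of $\mathcal F^c$ between $0$ and $Q_ix$. With this choice of $w\in W_I$, the constraints of $I$ have zero residual at $x$, and $w\to0$ as $x\to0$. Lemma 3.4(ii), (4.6) and (4.7) yield

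$$\|x\|_E\le\tau\max_{i\in E}d(F_i(Q_ix),-C_i)+\tau\,\omega(\|x\|_E).$$

The last term can be absorbed into the left-hand side, which proves (a).

*Step 3: proof of* (b). Split $I$ into the indices $I'$ of convex type and the indices $I''$ of subsmooth type. For $x\in U$, put $\mathcal G(x)=\prod_{i\in I'}(F_i(Q_ix)+C_i)$. Proposition 3.2 and (3.1), applied to $\mathcal F^c$, have two consequences. First, $\mathcal G$ is metrically regular at $(0,0)$ by Lemma 2.2(i), say with constant $\kappa$. Second, there is $u\in U$ with $0\in\mathcal G(u)$ and $h_i(Q_iu)<0$ for all $i\in I''$.

We may assume that $I''\ne\emptyset$. Take $\beta>0$ with $h_i(Q_iu)<-3\beta\|u\|$ for $i\in I''$. After replacing $u$ by a small positive multiple,

$$F_i(Q_iu)\le_{C_i}-3\beta\|u\|e_i\qquad(i\in I'').$$

We may also assume that, on balls of radius $4\|u\|$ about the origin, the regularity estimate for $\mathcal G$ holds, all $F_i$ are $\ell$-Lipschitz, and (2.2) holds with $\varepsilon=\beta/2$ for $i\in I''$.

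Let $(x,w)\in U\times W_I$ be close to $(0,0)$, and let $w'=(w_i)_{i\in I'}$. The residual $r=\max_{i\in I}d(w_i,F_i(Q_ix)+C_i)$ is then small, and we may assume that it is positive. Choose $x_1\in\mathcal G^{-1}(w')$ with $\|x_1-x\|\le2\kappa r$. Then $\|x_1\|\le\|u\|$ and, with $\kappa_1=1+2\kappa\ell$,

$$F_i(Q_ix_1)\le_{C_i}w_i+\kappa_1re_i\qquad(i\in I'').$$

Put $s=\kappa_1r/(\beta\|u\|)\in(0,1)$ and $x_2=(1-s)x_1+su$. Since $(1-s)w'\in\mathcal G(x_2)$, there is $x_3\in\mathcal G^{-1}(w')$ with $\|x_3-x_2\|\le2\kappa s\|w\|$. For $i\in I''$, (2.2) gives

$$F_i(Q_ix_3)\le_{C_i}w_i+\big(\kappa_1r-2\beta s\|u\|+\kappa_1s\|w\|\big)e_i\le_{C_i}w_i,$$

provided that $\kappa_1\|w\|\le\beta\|u\|$. Thus $x_3\in U$ solves all constraints of $I$ with right-hand side $w$. Since $\|x_3-x\|$ is at most a constant multiple of $r$, (b) holds. □

For a single constraint involving all variables, the choices $E=M$ and $E=\emptyset$ are the two alternatives of [22, 23]. For (1.2), the set $E$ consists of the first constraint.

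Our last result allows arbitrary right-hand sides and gives a global estimate. Let $X$ be finite-dimensional and let $a_1,\dots,a_m\in X^*$. For $b\in\mathbb R^m$ and $g_i:X_i\to\mathbb R$, consider

$$a_i(x)-g_i(Q_ix)\le b_i\qquad(i\in M), \tag{4.9}$$

with solution set $S$ and residual $r(x)=\max_i[a_i(x)-g_i(Q_ix)-b_i]_+$. A *positive circuit* is a minimal set $D\subset M$ with $0\in\operatorname{co}\{a_i:i\in D\}$.

**Theorem 4.7.** *The following statements are equivalent:*

(i) *There are $\eta,\tau>0$ such that, for all $b$ and all $\eta$-Lipschitz functions $g_i$ for which $S\ne\emptyset$, we have $d(x,S)\le\tau r(x)$ for all $x\in X$.*

(ii) *The same holds with the $g_i$ restricted to linear functions.*

(iii) *For every positive circuit $D$ and every $i\in D$, $\ \bigcap_{j\in D}\ker a_j\subset\ker Q_i$.*

*Proof.* For $J\subset M$, let $\mathcal F_J(x)=(a_i(x))_{i\in J}+\mathbb R^J_+$. Its pattern consists of the $Q_i$ and the coordinate injections, for $i\in J$. Write $\mathbf e_i$ for the unit vectors. The implication (i)⇒(ii) is trivial.

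(ii)⇒(iii). Suppose that $D$ is a positive circuit, $i\in D$, and some $x_0\in\bigcap_{j\in D}\ker a_j$ has $Q_ix_0\ne0$. There are $\lambda_j>0$ with $\sum_{j\in D}\lambda_ja_j=0$, so $-\mathbf e_i$ is not in the range of $\mathcal F_D$. This gives an augmenting path of length one. Proposition 3.3(ii) then contradicts (ii), on taking $b_j=0$ for $j\in D$, and $b_j=1$, $g_j=0$ for $j\notin D$.

(iii)⇒(ii). Fix a nonempty $J$, and let $J_0$ be the union of the positive circuits contained in $J$. If $a_j(x)\le0$ for all $j\in J_0$, then equality holds for all these $j$, and (iii) gives $\|x\|_{J_0}=0$. By induction, the sets $I_l$ for $\mathcal F_J$ lie in $J\setminus J_0$.

Every nonnegative linear dependence among the $a_j$, $j\in J$, is a sum of such dependences supported on positive circuits. By Farkas' lemma, $\pm\mathbf e_i$ therefore lies in the range of $\mathcal F_J$ for $i\in J\setminus J_0$. Hence there is no augmenting path. By Hoffman's bound, Lemma 4.2(a) and Theorem 4.4, $\mathcal F_J$ has a stable error bound. Choose constants $\eta,\tau$ that serve all $J$. For linear $g$ these bounds are global, by homogeneity.

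Now let $g$ be linear, and let $x\notin S\neq\emptyset$. Let $x_*$ be a nearest point of $S$ to $x$, and let $J$ be the set of constraints active at $x_*$. By convexity, $x_*$ remains a nearest point when the other constraints are deleted. The bound for the perturbed system $\mathcal F_J$, applied at $x-x_*$, gives $d(x,S)\le\tau r(x)$.

(ii)⇒(i). Decrease $\eta$ so that $4\eta\tau\le1$. Fix $x_*\in S$ and $x\in X$. By the Hahn–Banach theorem, there are $\eta$-Lipschitz affine functions $\hat g_i$ that agree with $g_i$ at $Q_ix_*$ and at $Q_ix$. The system (4.9) with $\hat g_i$ in place of $g_i$ is solved by $x_*$ and has residual $r(x)$ at $x$. By (ii), it has a solution $x'$ with $\|x'-x\|\le\tau r(x)$. For the original system,

$$r(x')\le\max_i|g_i(Q_ix')-\hat g_i(Q_ix')|\le2\eta\|x'-x\|\le\tfrac12r(x).$$

Iterating this step gives a sequence converging to a point of $S$ within $2\tau r(x)$ of $x$. □

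When every $Q_i$ is the identity, (iii) says that every positive circuit has $\dim X+1$ elements. In that case the equivalence of (ii) and (iii) is a form of the criterion of Luo and Tseng [16].

When $X=\mathbb R^n$ and $Q_i$ selects the variables occurring in $a_i$, the linear perturbations are those that preserve zero coefficients. A positive circuit with $k+1$ elements has rank $k$. Hence Hoffman's constant, taken over all feasible right-hand sides, stays bounded under small zero-preserving perturbations if and only if every positive circuit with $k+1$ elements involves exactly $k$ variables.
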